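# A Sharp Mixing Threshold for Straight-Through Learning in Entropy-Regularized Control of Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The propensity straight-through (PST) estimator differentiates through exact stochastic simulations. Its error at a single reaction vanishes with the system size $\Omega$ if the macroscopic downstream curvature stays bounded. We determine whether the controls that it learns become optimal. We consider networks with smooth, positive, density-dependent propensities, run for a number of events proportional to $\Omega$. Their rates are freely adjustable at every state and event and are trained on a smooth terminal reward with a relative-entropy penalty. Every such network has a task on which all stationary points of PST miss the optimum by an amount proportional to $\Omega$, because a decision boundary is misplaced. In a two-channel network, Gumbel-Softmax straight-through estimation also fails at every fixed temperature. We then mix PST with the score-function estimator, giving the latter a weight $\varepsilon\le 1/2$. In every such network, all stationary points are asymptotically globally optimal for all tasks, on average over initial states, if and only if $\varepsilon\Omega\to\infty$. No concavity is assumed. A correction that removes a vanishing fraction of the gradient bias thus removes the entire leading-order loss.

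## Introduction

Reaction networks in which single events matter are simulated exactly by drawing one reaction at a time (1). Recent work makes these simulations trainable by keeping the discrete trajectory and substituting a smooth derivative for each reaction choice (2–5). The simplest such straight-through rule (6) is the PST estimator of Vilar and Saiz (4), which uses the derivative of the normalized propensities. It has trained a stochastic gene-regulatory classifier with about $2\times10^5$ parameters.

The analysis in Ref. (4) is local. It expresses the leading error at one reaction as downstream curvature times the sensitivity of the jump covariance, and concludes that this error is $O(1/\Omega)$ when the macroscopic curvature is bounded. This leaves open what a trained network ends up doing. A flexible model determines its own curvature, and when two outcomes compete, training sharpens the boundary between them.

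We settle this question for entropy-regularized control with freely adjustable rates. The objective is standard in stochastic control (7) and is used to fine-tune discrete generative models by straight-through gradients (8). With exact gradients, every stationary point is globally optimal, as in related policy-gradient problems (9). Any loss at a stationary point is therefore caused by the estimator.

We show that PST can incur a loss proportional to $\Omega$. We also find exactly how much of the unbiased score-function estimator (10) must be added to prevent it. The threshold weight is of order $1/\Omega$, the scale at which the score-function contribution from one event is still bounded.

Mixing the two kinds of gradient is an existing idea. It appears in DreamerV2 (11), and related interpolations have been analyzed by weighing bias against variance (12, 13). Such an analysis predicts almost no benefit from a vanishing weight. Learning guarantees for straight-through rules are known for particular shallow networks (14). The PST backward pass also resembles the lean adjoint, whose stationary controls are optimal for diffusions with state- and control-independent noise (15, 16). Ref. (16) shows numerically that further terms are needed for state-dependent noise, and Ref. (17) constructs a discrete adjoint from reward differences.

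The failure has a classical mechanism. Nonconservative difference schemes move shocks at wrong speeds, as Hou and LeFloch showed, and their remedy is to switch to a conservative scheme near discontinuities (18). Likewise, the form of a vanishing noise can decide the position of a shock (19). We also use the classical regularity theory of optimal paths (20, 21). The contributions here are the appearance of this mechanism in straight-through learning, its repair in any dimension without locating the shocks, and the sharp threshold between the two.

## Results

### Learning problem and stationary policies

A *network* has stoichiometric vectors $\nu_1,\dots,\nu_M\in\mathbb Z^N$, not all equal, forming the columns of $S$. Its untrained normalized propensities $\pi^0_j(z)$ depend on the concentration $z=x/\Omega$, where $\Omega$ is a positive integer. We assume that each $\log\pi_j^0$ and all its derivatives are bounded. A *task* consists of a horizon $T>0$ and a smooth reward $r$ whose derivatives of positive order are bounded.

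A trajectory $X_0,\dots,X_n$ has $n=\lfloor T\Omega\rfloor$ events. A *policy* assigns log-rate multipliers $\theta_k(x)\in\mathbb R^M$ to each *node* $(k,x)$. The next reaction $J$ is drawn with probabilities

$$\pi_j(z,\theta)=\frac{\pi_j^0(z)e^{\theta_j}}{\sum_l\pi^0_l(z)e^{\theta_l}},$$

at a cost $\ell(z,\theta)=\mathrm{KL}(\pi(z,\theta)\,\|\,\pi^0(z))$. The return and its conditional mean are

$$G_k=\Omega\, r(X_n/\Omega)-\sum_{i=k}^{n-1}\ell\big(X_i/\Omega,\theta_i(X_i)\big),\qquad V_k(x)=\mathbb E[G_k\mid X_k=x].$$

Let $V^*$ be the maximum of $V$ over policies. The *regret* is $\mathrm{Reg}(x)=V_0^*(x)-V_0(x)$, which is always $O(\Omega)$. A sequence of policies is *consistent* if, for every ball, the average regret over initial states with $x/\Omega$ in that ball is $o(\Omega)$.

PST differentiates the update $X_{k+1}=X_k+S\pi+\mathrm{stopgrad}[S(e_J-\pi)]$, where $e_J$ is the one-hot reaction indicator. The table look-up $\theta_k(X_k)$ carries no state derivative. Let $\lambda_k$ be the resulting derivative of $G_k$ with respect to $X_k$, and put

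$$p_k(x)=\mathbb E[\lambda_k\mid X_k=x],\qquad \bar p_k(x)=\sum_j\pi_j\,p_{k+1}(x+\nu_j).$$

Write $\Sigma=\operatorname{diag}\pi-\pi\pi^{\mathsf T}$. At a visited node, the mixture of the PST and score-function gradients with respect to $\theta=\theta_k(x)$ is

$$g^\varepsilon=(1-\varepsilon)\,\Sigma S^{\mathsf T}\lambda_{k+1}+\varepsilon\,(e_J-\pi)\,[G_{k+1}-\Omega r(z)]-\Sigma\theta. \tag{1}$$

The case $\varepsilon=0$ is PST. The conditional mean of $g^\varepsilon$ is $\Sigma$ times the residual

$$(1-\varepsilon)S^{\mathsf T}\bar p_k(x)+\varepsilon V^+-\theta,\qquad V_j^+=V_{k+1}(x+\nu_j). \tag{2}$$

This mean vanishes exactly when all entries of the residual are equal. Let $\operatorname{osc}$ denote the largest entry minus the smallest. A policy is *$\tau$-stationary* if the residual has $\operatorname{osc}\le\tau$ at every node, and *stationary* if this holds with $\tau=0$. Stationary policies exist by Brouwer's theorem, applied node by node for $k=n-1,\dots,0$.

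### A sharp threshold for the score-function weight

**Theorem 1.** *Fix a network and weights $\varepsilon_\Omega\in[0,1/2]$. The following are equivalent.*

1. *For every task, every sequence of stationary policies is consistent.*
2. *$\varepsilon_\Omega\,\Omega\to\infty$.*

The bias of Eq. (1) is $1-\varepsilon$ times that of PST. A weight such as $\varepsilon=(\log\Omega)/\Omega$ therefore leaves the bias essentially unchanged, yet it excludes every stationary point with average regret of order $\Omega$. The next two theorems give the two directions quantitatively.

### Near-optimal learning with bounded per-event gradients

**Theorem 2.** *For every network and task there is an open set $\mathcal R\subset\mathbb R^N$, with complement of measure zero, having the following property. For each compact $\mathcal K\subset\mathcal R$ there are $K,C,\tau_0,\Omega_0>0$ such that, if $\Omega\ge\Omega_0$, $K/\Omega\le\varepsilon\le1/2$ and $\tau\le\tau_0$, every $\tau$-stationary policy satisfies*

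$$\mathrm{Reg}(x)\le C\big(\sqrt\Omega+\tau^2\Omega\big)\qquad\text{whenever } x/\Omega\in\mathcal K. \tag{3}$$

The two terms of the mixture act in different places. Where the policy is nearly optimal, the PST derivative $p_k$ is necessarily close to the gradient of the optimal value. Between such a region and a region of large regret, the value changes by an amount of order $\Omega$. A score-function weight of order $1/\Omega$ detects this change and stops it from spreading. The proof combines the two effects in one barrier function (SI Appendix, Sections S1–S3).

At $\varepsilon=K/\Omega$, the sample gradient (1) is bounded independently of $\Omega$ and of the policy. The corresponding bound for the pure score function is of order $\Omega$. Boundedness gives a guarantee for an explicit training procedure, the backward sweep defined in Materials and Methods.

**Corollary.** *In Theorem 2, take $\varepsilon=K/\Omega$ and $0<\tau\le\tau_0$. One backward sweep with $O(\tau^{-2}\log\Omega)$ exact trajectories per reachable node produces a policy satisfying Eq. (3) with probability at least $1-1/\Omega$.*

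### Misplaced decision boundaries below the threshold

Fix any concentration $z_0$ and a direction $d$ for which the numbers $\xi_j=d\cdot\nu_j$ are not all equal. Define

$$\Lambda(u)=\log\sum_j\pi^0_j(z_0)e^{u\xi_j}.$$

Since $\Lambda''$ is positive and tends to zero at $+\infty$, there is a $\bar u$ with $\kappa_3:=\Lambda'''(\bar u)<0$.

Put $a=\bar u-\Delta/2$ and $b=\bar u+\Delta/2$, and consider the reward $\max(ay,by)$ with $y=d\cdot(z-z_0)$. It offers a choice between two branches. Measure the initial state by

$$s(x)=-d\cdot(x-\Omega z_0)/n .$$

On a short horizon, pursuing branch $u\in\{a,b\}$ earns approximately $\Lambda(u)-u\,s(x)$ per event. Branch $a$ is thus preferable when $s(x)>s_*$, where

$$s_*=\frac{\Lambda(b)-\Lambda(a)}{b-a}.$$

This is the Rankine–Hugoniot condition for the optimal boundary. Below the threshold, stationary policies violate it.

**Theorem 3.** *Fix a network and $z_0,d,\bar u$ as above. There are $C,\Delta_0>0$ such that, for every $\Delta\in(0,\Delta_0]$ and $K\ge0$, one can choose $T>0$, $\tau>0$ and a smoothing $r$ of the two-branch reward with the following property. For large $\Omega$ and $0\le\varepsilon\le K/\Omega$, every $\tau$-stationary policy satisfies*

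$$\mathrm{Reg}(x)\ge n\big[\Delta\,(s(x)-s_*)-\Delta^4\big]$$

*at all initial states with $|x/\Omega-z_0|\le2T\max_j|\nu_j|$ and*

$$s_*\le s(x)\le s_*+\tfrac1{12}|\kappa_3|\Delta^2-C\Delta^3. \tag{4}$$

For small $\Delta$, the regret is therefore proportional to $\Omega$ on a set of concentrations of positive volume. It reaches $|\kappa_3|\Delta^3/12-O(\Delta^4)$ per event.

The coefficient $\kappa_3$ is the derivative of the variance of $\xi_J$ with respect to the control $u$. It is the covariance sensitivity in the local error formula of Ref. (4), Eq. (S75). At a decision boundary, its effect survives the large-system limit.

### Accuracy of PST when the optimal value is smooth

Let $v(t,z)$ be the optimal value of the deterministic limit problem (Materials and Methods). If $v$ has no singularity, PST needs no correction.

**Theorem 4.** *Suppose $v$ is $C^3$ on $[0,T]\times\mathbb R^N$, with bounded derivatives of orders one to three. For $\varepsilon=0$, every stationary policy satisfies $\sup_x\mathrm{Reg}(x)\le C/\Omega$.*

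### An abrupt transition, and other straight-through rules

Consider one species and two channels of equal untrained probability. One adds a molecule and the other leaves the state unchanged. The policy reduces to a scalar log-odds $\theta$, and the production probability is $\sigma(\theta)=1/(1+e^{-\theta})$. Here the failure requires neither a specially constructed reward nor a small parameter.

**Theorem 5.** *Consider this two-channel network with $\varepsilon=0$.*

*(i) Let $r'>0$, let $r''$ have compact support, and set $\chi=T\max_z\sigma'(r'(z))\,r''(z)$. If $\chi<1$, every stationary policy of PST has regret $O(1/\Omega)$. If $\chi>1$, there are $c>0$ and an interval of initial concentrations on which every stationary policy has average regret at least $c\,\Omega$, for all large $\Omega$.*

*(ii) If $\sup r'-\inf r'<4$, the stationary policy of PST is unique. The mean PST gradient flow converges to it from every initialization, on any finite set of nodes closed under transitions, provided each node is a training start with positive probability.*

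*(iii) For every straight-through rule in the class defined in Materials and Methods, there is a task on which every stationary policy has average regret at least $c\,\Omega$ on some interval, for all large $\Omega$.*

The class in (iii) contains Gumbel-Softmax straight-through estimation at every fixed temperature. It also contains the second-order rule that weights both outcomes equally (22, 23).

The loss can be large. Section S7 gives a task and an initial state for which every stationary policy of PST has expected return below $-n/2$, whereas the untrained network has nonnegative return.

## Discussion

A small error at each reaction, for each fixed smooth model, does not ensure that learning succeeds. PST propagates slopes of the reward, whereas a decision boundary is fixed by comparing values. A boundary in the wrong place can therefore be stationary. The resulting value difference is of order $\Omega$, so very little information about realized returns is needed to remove it. In practical terms, the correction adds to PST the score-function gradient of the return per unit system size, with a large coefficient.

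The results have definite limits.

- Freely adjustable rates idealize an overparameterized model. The theorems do not cover the few-parameter mean-matching benchmarks of Ref. (4), and they do not contradict its local estimates.
- The horizon counts events, and positivity of the propensities excludes extinction.
- Apart from the Corollary and Theorem 5(ii), the statements concern stationary points and do not assert convergence of training.
- The constants in Theorem 2 depend on the network, task and compact set. We do not claim that the order $\sqrt\Omega$ is optimal.

## Materials and Methods

### Scope of the model

Propensities $\Omega\alpha_j(x/\Omega)$ are covered whenever the $\alpha_j$ are smooth and positive near the compact set of reachable concentrations, since they can be modified elsewhere.

The training gradient for a table entry is its visit probability times the conditional mean of Eq. (1). A stationary point of training is therefore stationary at every reachable node, and Theorems 2 and 3 use no other nodes. The same holds for any parameterization whose Jacobian onto the reachable table entries has full row rank.

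If PST also differentiates the policy with respect to the state, the recursion for $p_k$ acquires the term $(\partial_x\theta)^{\mathsf T}\Sigma(S^{\mathsf T}\bar p_k-\theta)$. This term vanishes at stationarity when $\varepsilon=0$. The stationary policies of PST thus do not depend on how the policy is extended between lattice points.

### Deterministic limit

The deterministic value is

$$v(t,z)=\sup_q\Big\{r(z(T))-\int_t^T\mathrm{KL}\big(q(s)\,\|\,\pi^0(z(s))\big)\,ds\Big\},\qquad \dot z=Sq,\quad z(t)=z,$$

where $q$ ranges over measurable probability vectors. It is Lipschitz in $(t,z)$. The Hamiltonian is $H(z,P)=\log\sum_j\pi^0_j(z)e^{\nu_j\cdot P}$. For every probability vector $q$,

$$P\cdot Sq-\mathrm{KL}(q\|\pi^0(z))=H(z,P)-\mathrm{KL}\big(q\,\|\,\pi(z,S^{\mathsf T}P)\big). \tag{5}$$

### Backward sweep

Initialize $\theta=0$. For $k=n-1,\dots,0$, simulate independent trajectories from each node $(k,x)$ reachable from $\Omega\mathcal K$, using the current policy. Then set $\theta_k(x)$ to the sample mean of

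$$(1-\varepsilon)S^{\mathsf T}\lambda_{k+1}+\varepsilon\,\frac{G_{k+1}-\Omega r(z)}{\pi^0_J(z)}\,e_J. \tag{6}$$

This is one natural-gradient step of unit length per node.

### Straight-through rules for two channels

Let $J\in\{0,1\}$ indicate production. A *straight-through rule* samples $J$ exactly and replaces its derivative with respect to $\theta$ by a random number $B\ge0$. The pair $(J,B)$ is drawn afresh at each event, from a law depending only on $\theta$. The cost $\ell$ is differentiated exactly. We require the weights

$$\omega_j(\theta)=\mathbb E[B\,\mathbf 1_{\{J=j\}}]/\sigma'(\theta)$$

to be finite and continuous. PST has $(\omega_0,\omega_1)=(1-\sigma,\sigma)$, and the second-order rule has $(1/2,1/2)$.

## References

1. D. T. Gillespie, Exact stochastic simulation of coupled chemical reactions. *J. Phys. Chem.* **81**, 2340 (1977).
2. J. M. G. Vilar, L. Saiz, Exact discrete stochastic simulation with deep-learning-scale gradient optimization. arXiv:2602.19775.
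3. F. Mottes, Q.-Z. Zhu, M. P. Brenner, Gradient-based optimization of exact stochastic kinetic models. arXiv:2601.14183.
4. J. M. G. Vilar, L. Saiz, Propensity straight-through gradients for discrete stochastic systems. arXiv:2608.25631.
5. L. Burger, A. Kofler, L. Heinrich, U. Gerland, Gradient estimators for parameter inference in discrete stochastic kinetic models. arXiv:2604.02121.
6. Y. Bengio, N. Léonard, A. Courville, Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
7. E. Todorov, Efficient computation of optimal actions. *Proc. Natl. Acad. Sci. U.S.A.* **106**, 11478 (2009).
8. C. Wang et al., Fine-tuning discrete diffusion models via reward optimization with applications to DNA and protein design. arXiv:2410.13643.
9. J. Bhandari, D. Russo, Global optimality guarantees for policy gradient methods. arXiv:1906.01786.
10. R. J. Williams, Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Mach. Learn.* **8**, 229 (1992).
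11. D. Hafner, T. Lillicrap, M. Norouzi, J. Ba, Mastering Atari with discrete world models. arXiv:2010.02193.
12. S. Gu et al., Interpolated policy gradient. arXiv:1706.00387.
13. H. J. T. Suh, M. Simchowitz, K. Zhang, R. Tedrake, Do differentiable simulators give better policy gradients? arXiv:2202.00817.
14. P. Yin et al., Understanding straight-through estimator in training activation quantized neural nets. arXiv:1903.05662.
15. C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen, Adjoint matching. arXiv:2409.08861.
16. C. Domingo-Enrich, J. Han, Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580.
17. O. So, B. Karrer, C. Fan, R. T. Q. Chen, G.-H. Liu, Discrete adjoint matching. arXiv:2602.07132.
18. T. Y. Hou, P. G. LeFloch, Why nonconservative schemes converge to wrong solutions: error analysis. *Math. Comp.* **62**, 497 (1994).
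19. P.-L. Lions, B. Seeger, Linear and nonlinear transport equations with coordinate-wise increasing velocity fields. arXiv:2307.05819.
20. W. H. Fleming, Stochastic control for small noise intensities. *SIAM J. Control* **9**, 473 (1971).
21. P. Cannarsa, C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control* (Birkhäuser, 2004).
22. A. Shekhovtsov, Cold analysis of Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. *Proc. ICML* (2023).
23. L. Liu, C. Dong, X. Liu, B. Yu, J. Gao, Bridging discrete and backpropagation: straight-through and beyond. arXiv:2304.08612.

# SI Appendix

## Supplementary Theory

Write $t_k=T-(n-k)/\Omega$ and $z=x/\Omega$. Constants $C$ may change from line to line. They never depend on $\Omega$, $\varepsilon$, $\tau$ or the policy.

### S1. The backward pass gives an approximate subgradient

The functions $\pi(z,\theta)$ and $\ell(z,\theta)$ and their first two $z$-derivatives are bounded uniformly in $\theta$. Indeed, $\pi_j\log\pi_j$ is bounded, and

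$$\nabla_z\log\pi_j=\nabla\log\pi_j^0-\sum_l\pi_l\nabla\log\pi^0_l$$

is bounded with bounded derivatives. The backward recursion is

$$\lambda_n=\nabla r(X_n/\Omega),\qquad\lambda_k=\lambda_{k+1}+\Omega^{-1}\nabla_z\big[\lambda_{k+1}\cdot S\pi(z,\theta)-\ell(z,\theta)\big], \tag{S1}$$

evaluated at $z=X_k/\Omega$ and $\theta=\theta_k(X_k)$. Gronwall's inequality and boundedness of the jumps give

$$|\lambda_k-\lambda_n|\le C(n-k)/\Omega,\qquad |G_k-\Omega r(X_k/\Omega)|\le C(n-k). \tag{S2}$$

These constants depend on the task only through upper bounds for $T$ and $|\nabla r|$. Since $\Sigma\theta=\Sigma\log(\pi/\pi^0)$ is bounded, it follows that $|g^\varepsilon|\le C(1+\varepsilon\Omega)$.

**Lemma 1.** *For every policy, node and $h\in\mathbb R^N$,*

$$V_k(x)/\Omega+p_k(x)\cdot h\le v(t_k,z+h)+C|h|^2+C\Omega^{-1/2}. \tag{S3}$$

*Proof.* Sample a trajectory from $(k,x)$, and record $\vartheta_i=\theta_i(X_i)$ and $\mu_i=S[e_{J_i}-\pi(X_i/\Omega,\vartheta_i)]$. Keeping these fixed, replay the trajectory from an arbitrary point $y_k=y$:

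$$y_{i+1}=y_i+\Omega^{-1}[S\pi(y_i,\vartheta_i)+\mu_i],\qquad F(y)=r(y_n)-\Omega^{-1}\sum_{i=k}^{n-1}\ell(y_i,\vartheta_i).$$

Then $F(z)=G_k/\Omega$ and $\nabla F(z)=\lambda_k$. The uniform derivative bounds and Gronwall's inequality give $\|\nabla^2F\|\le C$.

Now use the control $q=\pi(y_i,\vartheta_i)$ on $[t_i,t_{i+1})$ in the deterministic problem started at $y$. Its path stays within $C(1+\mu^*)/\Omega$ of the replay, where $\mu^*=\max_l|\sum_{k\le i<l}\mu_i|$. Because $r$ and $\log\pi^0$ are Lipschitz,

$$F(y)\le v(t_k,y)+C(1+\mu^*)/\Omega .$$

The $\mu_i$ are bounded martingale differences, so $\mathbb E\mu^*\le C\sqrt\Omega$ by Doob's inequality. Set $y=z+h$, expand $F$ at $z$, and take expectations. ∎

### S2. Regular optimal paths

The facts in this section are classical (20, 21). We include proofs because our Hamiltonian has only linear growth.

Optimal deterministic controls exist by weak compactness and convexity of $q\log q$. The objective is the sum of a differentiable functional of $q$ and a concave entropy term. Its first-order condition gives $q(s)=\pi(z(s),S^{\mathsf T}P(s))$, where

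$$P(s)=\nabla r(z(T))+\int_s^T\sum_jq_j\nabla\log\pi_j^0(z(s'))\,ds'.$$

Hence every optimal path solves $\dot z=\nabla_PH$, $\dot P=-\nabla_zH$, with $P(T)=\nabla r(z(T))$. Denote the solution ending at $\zeta$ by $(Z(t,\zeta),P(t,\zeta))$. It is globally defined and smooth.

Translating an optimal path by $h$ while keeping its control shows that, along it,

$$v(t,Z+h)\ge v(t,Z)+P\cdot h-C|h|^2. \tag{S4}$$

We may also use the averages of an optimal control over $[t_i,t_{i+1}]$ as reaction probabilities. Convexity of the cost and the martingale estimate above then give $V_0^*(x)/\Omega\ge v(t_0,z)-C\Omega^{-1/2}$. Together with Lemma 1 at $h=0$, this yields

$$|V^*_0(x)/\Omega-v(t_0,z)|\le C\Omega^{-1/2}. \tag{S5}$$

Let $\mathcal R$ be the set of $z$ for which the optimal path from $(0,z)$ is unique and $\partial_\zeta Z(0,\zeta_0)$ is invertible at its endpoint $\zeta_0$.

**Lemma 2.** *The set $\mathcal R$ is open and has null complement. For each of its points there is $\varrho>0$ such that the tube*

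$$\mathcal T=\{(t,Z(t,\zeta)):0\le t\le T,\ |\zeta-\zeta_0|<\varrho\}$$

*is open in $[0,T]\times\mathbb R^N$. On $\mathcal T$, the value $v$ and the endpoint $\zeta(t,z)$ are smooth with bounded derivatives, $\nabla v=P$, $\partial_tv+H(z,\nabla v)=0$, and*

$$v(t,z+h)\le v(t,z)+\nabla v(t,z)\cdot h+C|h|^2\qquad\text{for all }h\in\mathbb R^N. \tag{S6}$$

*Proof.* By the theorems of Sard and Rademacher, almost every $z$ is a regular value of $Z(0,\cdot)$ and a differentiability point of $v(0,\cdot)$. At such a point, Eq. (S4) forces $P(0)=\nabla v(0,z)$ on every optimal path. The path is therefore unique, and $z\in\mathcal R$.

Fix a point of $\mathcal R$. By compactness and uniqueness, optimal endpoints from nearby starts lie near $\zeta_0$. The inverse function theorem identifies them with the local inverse of $Z(0,\cdot)$. Thus $\mathcal R$ is open, all paths $Z(\cdot,\zeta)$ with $\zeta$ near $\zeta_0$ are optimal, and $v(0,\cdot)$ is locally smooth. Since $v$ is Lipschitz, Eq. (S6) holds at $t=0$, uniformly for these paths.

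Translate the portion of such a path on $[0,t]$ by $h$, and continue optimally afterwards. Comparison with the optimum gives

$$v(t,Z(t)+h)-v(t,Z(t))\le v(0,Z(0)+h)-v(0,Z(0))-(P(0)-P(t))\cdot h+C|h|^2.$$

The right side is at most $P(t)\cdot h+C|h|^2$. With Eq. (S4), this proves $\nabla v=P$ and Eq. (S6).

Comparing these two-sided expansions at two points gives $|P(t,\zeta)-P(t,\zeta')|\le C|Z(t,\zeta)-Z(t,\zeta')|$. The Hamiltonian flow is Lipschitz, so

$$|\zeta-\zeta'|\le C|Z(t,\zeta)-Z(t,\zeta')|.$$

Hence $Z(t,\cdot)$ is injective near $\zeta_0$, with invertible derivative, for every $t$. Its inverse $\zeta(t,z)$ is smooth, and so is the return $v$ along the corresponding path. Shrinking $\varrho$ bounds their derivatives. Differentiating $v$ along the path and using Eq. (5) gives the Hamilton–Jacobi equation. ∎

### S3. Proof of Theorem 2 and the Corollary

By compactness, it suffices to prove Eq. (3) near one point of $\mathcal R$. Fix its tube $\mathcal T$, assume $\tau\le1$, and define the shortfall

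$$D_k(x)=v(t_k,z)-V_k(x)/\Omega.$$

Then $D_n=0$, and $|D_k|\le C$ by Eq. (S2). Combining Eqs. (S3) and (S6) and optimizing over $h$ gives, at nodes in $\mathcal T$,

$$|p_k(x)-\nabla v(t_k,z)|^2\le C\big(\max(D_k(x),0)+\Omega^{-1/2}\big). \tag{S7}$$

**Step 1: an inequality at one node.** Suppose the node lies in a fixed compact subset of $\mathcal T$, so that its successors lie in $\mathcal T$ for large $\Omega$. Put

$$P=\nabla v(t_k,z),\qquad\tilde q=\pi(z,S^{\mathsf T}P),\qquad Q_j=\Omega D_{k+1}(x+\nu_j).$$

Taylor's theorem and the Hamilton–Jacobi equation give

$$V_j^+=\Omega v(t_k,z)-H(z,P)+\nu_j\cdot P-Q_j+O(1/\Omega).$$

Substituting into $V_k(x)=\pi\cdot V^+-\ell$ and using Eq. (5), we obtain

$$\Omega D_k(x)=\pi\cdot Q+\mathrm{KL}(\pi\|\tilde q)+O(1/\Omega). \tag{S8}$$

By $\tau$-stationarity, $\theta=S^{\mathsf T}P+f-\varepsilon Q$ up to a constant vector, where

$$\operatorname{osc}f\le C|\bar p_k(x)-P|+\tau+C/\Omega\le C. \tag{S9}$$

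Let $\hat q_j\propto\tilde q_je^{f_j}$. Then $\pi_j\propto\hat q_je^{-\varepsilon Q_j}$, so $\pi$ minimizes $q\cdot Q+\varepsilon^{-1}\mathrm{KL}(q\|\hat q)$ over probability vectors $q$.

The entropy inequality $\pi\cdot\phi\le\mathrm{KL}(\pi\|\hat q)+\log\sum_j\hat q_je^{\phi_j}$, with $\phi=\log(\hat q/\tilde q)$, gives

$$\mathrm{KL}(\pi\|\tilde q)\le2\,\mathrm{KL}(\pi\|\hat q)+\log\sum_j\hat q_j^2/\tilde q_j\le2\,\mathrm{KL}(\pi\|\hat q)+\tfrac14(\operatorname{osc}f)^2.$$

For the last step, the logarithm is the second difference at $0,1,2$ of $s\mapsto\log\sum_j\tilde q_je^{sf_j}$, whose second derivative is a variance of $f$. Since $2\le1/\varepsilon$, we conclude that for every probability vector $q$,

$$D_k(x)\le\sum_jq_jD_{k+1}(x+\nu_j)+\frac{\mathrm{KL}(q\|\hat q)}{\varepsilon\Omega}+\frac{(\operatorname{osc}f)^2}{4\Omega}+\frac C{\Omega^2}. \tag{S10}$$

**Step 2: the barrier.** On $\mathcal T$ define

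$$\psi(t,z)=\frac{|\zeta(t,z)-\zeta_0|^2}{\varrho^2}-\frac14-\frac t{4T},\qquad E_k(x)=e^{\gamma\Omega\psi(t_k,z)}.$$

The set $\{\psi\le1/4\}$ is compact in $\mathcal T$. Because $\zeta$ is constant along optimal paths, $\partial_t\psi+\nabla\psi\cdot S\tilde q=-1/(4T)$.

The one-event increments of $\Omega\psi$ are bounded. There is therefore $c_0>0$ such that, for large $\Omega$, their mean under $q$ is at most $-1/(8T)$ whenever $|q-\tilde q|\le c_0$. Fixing $\gamma>0$ small gives $c_1>0$ such that, on $\{\psi\le 1/4\}$ and for these $q$,

$$\sum_jq_jE_{k+1}(x+\nu_j)\le(1-c_1)E_k(x),\qquad E_{k+1}(x+\nu_j)\le2E_k(x). \tag{S11}$$

Set $\alpha=\tau^2+\Omega^{-1/2}$ and $\Gamma_k=(1+A/\Omega)^{n-k}$. We claim that, for suitable $A,\beta>0$,

$$D_k(x)\le\Gamma_k\big(\alpha+\beta E_k(x)\big) \tag{S12}$$

at all nodes in $\mathcal T$. This holds for $k=n$. Assume it for $k+1$.

*Case $\psi\le0$.* Apply Eq. (S7) at the successors. Together with Eqs. (S9) and (S11), it gives

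$$(\operatorname{osc}f)^2\le C_2\Gamma_{k+1}(\alpha+\beta E_k)\le C_2e^{AT}(\alpha+\beta),$$

where $C_2$ is independent of $A$ and $\beta$. Fix $A=C_2+1$. Then choose $\beta$, $\tau_0$ and $1/\Omega_0$ so small that this bound implies $|\hat q-\tilde q|\le c_0$. Taking $q=\hat q$ in Eq. (S10) yields

$$D_k\le(1+A/\Omega)\,\Gamma_{k+1}(\alpha+\beta E_k),$$

which is Eq. (S12).

*Case $0<\psi\le1/4$.* Take $q=\tilde q$. Since $\mathrm{KL}(\tilde q\|\hat q)\le\operatorname{osc}f\le C$,

$$D_k\le\Gamma_{k+1}\big(\alpha+\beta(1-c_1)E_k\big)+\frac{C_3}{\varepsilon\Omega}.$$

Here $E_k>1$, so Eq. (S12) follows if $\varepsilon\Omega\ge K:=C_3/(c_1\beta)$.

*Case $\psi>1/4$.* For large $\Omega$, $\beta E_k\ge\beta e^{\gamma\Omega/4}$ exceeds the uniform bound on $D_k$.

This completes the induction. Near the chosen initial concentration, $\psi(t_0,z)\le-1/8$ for large $\Omega$, so $D_0\le C\alpha$. Equation (S5) now gives Eq. (3). ∎

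**Proof of the Corollary.** The induction can be restricted to reachable nodes. It uses only that $\bar p_k(x)$ is a convex combination of the vectors $p_{k+1}(x+\nu_j)$, so the weights $\pi_j$ may be replaced by $\pi_j^0(z)$.

With this replacement, $(1-\varepsilon)S^{\mathsf T}\bar p_k+\varepsilon V^+$ is the mean of Eq. (6), conditional on the layers already trained. Later steps of the sweep do not change it. For $\varepsilon=K/\Omega$, the samples are bounded by Eq. (S2). Hoeffding's inequality and a union bound over the $O(\Omega^{N+1})$ reachable nodes show that all sampling errors have $\operatorname{osc}\le\tau$ with the stated probability. ∎

### S4. Proofs of Theorems 3 and 1

In the proof of Theorem 3, constants depend only on the network and on $z_0,d,\bar u$. Write $\kappa_i=\Lambda^{(i)}(\bar u)$ and $q_j(u)=\pi_j^0(z_0)e^{u\xi_j-\Lambda(u)}$.

**Step 1: a scalar recursion.** Put $\delta=\Delta^5$ and $w=T^2$. Let $\rho$ be the convolution of $\max(ay,by)$ with a smooth symmetric probability density supported in $[-w,w]$. Set $r(z)=\rho(d\cdot(z-z_0))$ and

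$$u_k(x)=\mathbb E\big[\rho'(d\cdot(X_n/\Omega-z_0))\mid X_k=x\big]\in[a,b].$$

All nodes reachable from the initial states of the theorem satisfy $|z-z_0|\le CT$. For $T\le1$, Eq. (S2) gives $\bar p_k(x)=u_k(x)\,d+O(T)$ and $\varepsilon\operatorname{osc}V^+\le CKT$. We can therefore fix $T\le\delta$ and $\tau>0$ so that, for large $\Omega$, every $\tau$-stationary policy satisfies at these nodes

$$u_k(x)=\sum_j\pi_ju_{k+1}(x+\nu_j),\qquad|\pi-q(u_k(x))|\le\delta. \tag{S13}$$

**Step 2: an approximate traveling front.** Define $W(y)=\bar u+\eta(y)$ by $\eta(0)=0$ and

$$\eta'=\phi(\eta),\qquad\phi(\eta)=\Big(\frac{\Delta^2}4-\eta^2\Big)\Big(1+\frac{\kappa_3\eta}{3\kappa_2}\Big).$$

For small $\Delta$, $W$ increases from $a$ to $b$. Moreover,

$$W'=O(\Delta^2),\qquad(\log W')'=O(\Delta),\qquad W''''=O(\Delta^3)\,W'.$$

Let $|s-\kappa_1|\le(1+|\kappa_3|)\Delta^2$, and let $m_i$ be the $i$th moment of $\xi_J-s$ under $q(W(y))$. Taylor's theorem gives, uniformly in $y$,

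$$\frac{\sum_jq_j(W(y))\,W(y+\xi_j-s)-W(y)}{W'(y)}=m_1+\frac{m_2}2\phi'+\frac{m_3}6(\phi'^2+\phi\phi'')+O(\Delta^3). \tag{S14}$$

Here $m_2=\kappa_2+\kappa_3\eta+O(\Delta^2)$ and $m_3=\kappa_3+O(\Delta)$. Up to $O(\Delta^3)$, the three terms on the right are

$$\kappa_1-s+\kappa_2\eta+\tfrac12\kappa_3\eta^2,\qquad-\kappa_2\eta-\tfrac32\kappa_3\eta^2+\tfrac1{24}\kappa_3\Delta^2,\qquad\kappa_3\eta^2-\tfrac1{12}\kappa_3\Delta^2.$$

Their sum is $\kappa_1-\kappa_3\Delta^2/24-s$, which does not depend on $y$. On the other hand, $s_*=\kappa_1+\kappa_3\Delta^2/24+O(\Delta^4)$. Hence, for a sufficiently large constant $C_1$, the left side of Eq. (S14) is at least $\Delta^3$ when

$$s=s_1:=s_*+\tfrac1{12}|\kappa_3|\Delta^2-C_1\Delta^3.$$

**Step 3: comparison.** Put $y_k(x)=d\cdot(x-\Omega z_0)+s_1(n-k)-2w\Omega$. We claim that at all reachable nodes

$$u_k(x)\ge W(y_k(x))-\delta. \tag{S15}$$

At $k=n$, either $u_n=b$, or $y_n\le-w\Omega$ and $W(y_n)\le a+\delta$ for large $\Omega$. The claim holds in both cases.

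Assume it for $k+1$, write $y=y_k(x)$, and suppose that $\beta:=W(y)-\delta-u_k(x)>0$. The successors have $y_{k+1}=y+\xi_j-s_1$. By Eq. (S13), $|\pi-q(W(y))|\le C(\delta+\beta)$. Also $|W(y+\xi_j-s_1)-W(y)|\le CW'(y)$. Therefore

$$-\beta\ge\sum_j\pi_jW(y+\xi_j-s_1)-W(y)\ge W'(y)\,[\Delta^3-C\delta-C\beta]\ge-C\Delta^2\beta.$$

This is impossible for small $\Delta$, which proves Eq. (S15).

If $s(x)\le s_1-\Delta^3$, then $y_0(x)\ge n\Delta^3-2T^2\Omega\to\infty$. Thus $u_0(x)\ge b-2\delta$ for large $\Omega$.

**Step 4: regret.** For such an initial state, let $Y=d\cdot(X_n/\Omega-z_0)$. Then $|Y|\le CT$. Since $\rho'=a$ below $-w$, Step 3 gives $\mathbb P(Y<-w)\le2\delta/\Delta$. Furthermore,

$$aY\le\rho(Y)\le bY+\Delta w+\Delta|Y|\,\mathbf 1_{\{Y<-w\}}.$$

On the reachable set, $H(z,ud)=\Lambda(u)+O(T)$ for $u\in\{a,b\}$. Summing Eq. (5) over events with $P=bd$ yields

$$V_0(x)\le n\,[\Lambda(b)-b\,s(x)+C(T+\delta)].$$

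The constant policy $\theta_j=a\xi_j$ similarly gives

$$V_0^*(x)\ge n\,[\Lambda(a)-a\,s(x)-CT].$$

Subtracting, and using $C(T+\delta)\le\Delta^4$ for small $\Delta$, proves Theorem 3. ∎

**Proof of Theorem 1.** Suppose $\varepsilon_\Omega\Omega\to\infty$. Any ball is filled, up to arbitrarily small volume, by finitely many closed cubes contained in $\mathcal R$. On these cubes the regret is $O(\sqrt\Omega)$ by Theorem 2. Elsewhere it is at most $C\Omega$ by Eq. (S2). Lattice-point fractions converge to volume fractions, so the average regret is $o(\Omega)$.

Otherwise, $\varepsilon_\Omega\Omega\le K$ along a subsequence. Theorem 3 supplies a task on which no sequence of stationary policies is consistent. ∎

### S5. Proof of Theorem 4

The optimal value is defined for all real $x$ by the Bellman recursion

$$V_k^*(x)=\log\sum_j\pi^0_j(z)\exp V^*_{k+1}(x+\nu_j).$$

Its policy $\pi^*$ has $\theta_j^*=\int_0^1\nu_j\cdot\nabla V^*_{k+1}(x+s\nu_j)\,ds$. For any policy, telescoping this recursion gives

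$$\mathrm{Reg}(x)=\mathbb E\sum_{k<n}\mathrm{KL}(\pi\|\pi^*), \tag{S16}$$

with both probability vectors evaluated at $(k,X_k)$.

At a stationary policy of PST, $\pi=\pi(z,S^{\mathsf T}\bar p_k)$. The terms containing $\nabla_z\pi$ then cancel in the conditional mean of Eq. (S1), leaving

$$p_k(x)=\sum_j\pi_j\big[p_{k+1}(x+\nu_j)+\Omega^{-1}\nabla\log\pi_j^0(z)\big].$$

The gradient $\nabla V^*$ obeys the same recursion with $\pi^*$ in place of $\pi$.

Let $P=\nabla v$ and $\tilde q=\pi(z,S^{\mathsf T}P)$. For either recursion, let $\delta_k$ be the supremum distance between its solution and $P(t_k,\cdot)$. Its probabilities differ from $\tilde q$ by at most $C(\delta_{k+1}+1/\Omega)$. Differentiating the Hamilton–Jacobi equation gives

$$\sum_j\tilde q_j\big[\partial_tP+(\nu_j\cdot\nabla)P+\nabla\log\pi^0_j\big]=0.$$

Taylor expansion therefore yields $\delta_k\le(1+C/\Omega)\delta_{k+1}+C/\Omega^2$, with $\delta_n=0$. Hence $\delta_k\le C/\Omega$ for both recursions.

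It follows that $\operatorname{osc}(\theta-\theta^*)\le C/\Omega$. Each of the $n$ terms in Eq. (S16) is then $O(\Omega^{-2})$. ∎

### S6. Proof of Theorem 5

In the two-channel network, $H(u)=\log[(1+e^u)/2]$ and $H'=\sigma$. For every rule, the mean backward derivative is $u_k(x)=\mathbb E[r'(X_n/\Omega)\mid X_k=x]$.

At a node, abbreviate $u=u_{k+1}(x)$, $u^+=u_{k+1}(x+1)$, $\delta=u^+-u$ and $m=\sigma(\theta)$. The recursion and the stationarity condition are

$$u_k(x)=u+m\delta,\qquad\theta=\omega_0(\theta)u+\omega_1(\theta)u^+. \tag{S17}$$

Since $u_k(x+1)-u_k(x)=(1-m(x))\delta(x)+m(x+1)\delta(x+1)$, the recursion preserves monotonicity and does not increase total variation. Define its conservation defect by

$$\mathcal E=m\delta-H(u^+)+H(u).$$

**Lemma 3.** *Let $r''$ have compact support, $\chi>1$ and $\omega_0+\omega_1\equiv1$. Suppose $\mathcal E$ has one strict sign on all solutions of the stationarity condition with $u\ne u^+$ in the range of $r'$. For convex $r$, it suffices to assume this for $u<u^+$. Then, on some interval, every stationary policy has average regret at least $c\,\Omega$ for large $\Omega$.*

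*Proof.* Choose $R$ so that $r''$ is supported in $[-R+2T,R-2T]$. Write $u_L=r'(-\infty)$, $u_R=r'(+\infty)$ and $v_0=v(0,\cdot)$.

Suppose the average regret on $[-R,R]$ is $o(\Omega)$ along a subsequence. By Eq. (S5), after a further extraction, $V_0(\lfloor\Omega z\rfloor)/\Omega\to v_0(z)$ almost everywhere on this interval. Lemma 1 then forces

$$u_0(\lfloor\Omega z\rfloor)\to v_0'(z)\quad\text{almost everywhere}. \tag{S18}$$

Both sides are bounded, and both equal $r'$ outside the interval.

*The total defect is small.* Summing Eq. (S17) gives

$$\sum_x(u_0-u_n)=n[H(u_R)-H(u_L)]+\sum_{k,x}\mathcal E.$$

Far to either side, $v_0=r+TH(r')$, so $\int(v_0'-r')\,dz=T[H(u_R)-H(u_L)]$. Since $\mathcal E$ has one sign, Eq. (S18) implies $\sum_{k,x}|\mathcal E|=o(\Omega)$.

The value $\theta$ lies between $u$ and $u^+$. By compactness, for each $\eta>0$ we thus have $\delta^2\le\eta|\delta|+C_\eta|\mathcal E|$. The total variation bound now gives $\sum_{k,x}\delta^2=o(\Omega)$.

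Next, $u_k(x)^2-u^2=\int_u^{u^+}2s\sigma(s)\,ds+O(\delta^2)$. Summing and passing to the limit yields

$$\int_{\mathbb R}(v_0'^2-r'^2)\,dz=T\int_{u_L}^{u_R}2s\sigma(s)\,ds. \tag{S19}$$

*The optimal value violates Eq. (S19).* Let $L(m)$ be the relative entropy of $(1-m,m)$ with respect to $(1/2,1/2)$, so that $L'=\sigma^{-1}$. By Jensen's inequality,

$$v_0(z)=\max_\zeta\big[r(\zeta)-TL((\zeta-z)/T)\big].$$

A maximizer satisfies $z=Z(\zeta):=\zeta-T\sigma(r'(\zeta))$ and $Z'(\zeta)\ge0$.

Let $O$ be the closed set of all maximizers, as $z$ varies. It contains every $\zeta$ with $|\zeta|\ge R$. Its complement is nonempty because $\chi>1$.

The map $Z$ sends $O$ onto $\mathbb R$. It is nondecreasing on $O$, because exchanging the endpoints of two crossing straight paths lowers their total cost. Hence $Z$ takes equal values at the two ends of each complementary interval.

We have $v_0'(Z(\zeta))=r'(\zeta)$ for $\zeta\in O$ wherever $v_0$ is differentiable. Changing variables on $O$ therefore gives

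$$\int_{\mathbb R}(v_0'^2-r'^2)\,dz=T\int_{u_L}^{u_R}2s\sigma(s)\,ds-\int_{\mathbb R\setminus O}r'^2Z'\,d\zeta. \tag{S20}$$

Consider a complementary interval $(\zeta_1,\zeta_2)$ with $Z(\zeta_1)=Z(\zeta_2)=z$, and put $\varphi(\zeta)=v_0(z)+TL((\zeta-z)/T)$. Then $\varphi>r$ inside the interval, while $\varphi=r$ and $\varphi'=r'$ at its ends. Also $T\sigma'(\varphi')\varphi''=1$. Consequently,

$$\int_{\zeta_1}^{\zeta_2}r'^2Z'=\int_{\zeta_1}^{\zeta_2}(r'^2-\varphi'^2)\ge2\int_{\zeta_1}^{\zeta_2}\varphi'(r'-\varphi')=2\int_{\zeta_1}^{\zeta_2}\varphi''(\varphi-r)>0.$$

Equations (S19) and (S20) contradict each other. ∎

**Part (i).** If $\chi<1$, then $\partial_\zeta Z(t,\zeta)\ge1-\chi$ for all $t$. The value $v$ is smooth with bounded derivatives, and Theorem 4 applies.

Let $\chi>1$. For PST, $\theta=u+m\delta>0$, so $m>1/2$. Using $e^{H(\theta+s)-H(\theta)}=1-m+me^s$, we find

$$e^{\mathcal E}=\frac{m+(1-m)e^{m\delta}}{1-m+me^{(1-m)\delta}}.$$

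The numerator minus the denominator is

$$m(1-m)\int_0^\delta\big(e^{ms}-e^{(1-m)s}\big)\,ds,$$

which is positive for every $\delta\ne0$. Lemma 3 applies.

**Part (ii).** At each node the mean flow is

$$\dot\theta=\mu\,\sigma'(\theta)\,[u+\sigma(\theta)\delta-\theta],$$

where the visit probability $\mu$ is bounded below by the starting probability. Since $\sigma'\le1/4$ and $|\delta|\le\sup r'-\inf r'<4$, the bracket is strictly decreasing in $\theta$, with slope bounded away from zero. It therefore has a unique zero.

The values $u$ and $u^+$ stay within the bounds of $r'$, so $\theta$ stays bounded. They depend only on later layers. If those layers converge, so do $u$ and $u^+$, and then $\theta$ converges to the zero of the limiting bracket. Backward induction on $k$ proves the claim.

**Part (iii).** Suppose first that $\omega_0+\omega_1\not\equiv1$. By continuity there is $a\ne0$ with $\omega_0(a)+\omega_1(a)\ne1$. For $r(z)=az$, the optimal log-odds is $a$ at every node. The solutions of the stationarity condition form a closed set that excludes $a$. Equation (S16) then gives regret at least $cn$.

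Now suppose $\omega_0+\omega_1\equiv1$. If $\omega_1(\bar u)\ne1/2$ for some $\bar u$, then as $u,u^+\to\bar u$,

$$\mathcal E=\big[\sigma'(\bar u)\big(\omega_1(\bar u)-\tfrac12\big)+o(1)\big]\delta^2.$$

If instead $\omega_1\equiv1/2$, strict concavity of $\sigma$ on $(0,\infty)$ gives $\mathcal E>0$ for $0<u<u^+$.

In both cases, $\mathcal E$ has one strict sign for $u<u^+$ in some interval. Choose a convex $r$ whose derivative rises across this interval steeply enough that $\chi>1$, and apply Lemma 3. ∎

### S7. Worked example: training can be worse than no training

In the two-channel network, let $r$ be $20\max(z,0)$, smoothed as in Section S4 over $[-w,w]$ with $w=T/2000$. Consider any stationary policy of PST. Put

$$\gamma=20e^{-8.5}<0.0041,\qquad y_k(x)=x-w\Omega+(1-\gamma)(n-k).$$

We claim that $20-u_k(x)\le e^{-y_k(x)}$ whenever $y_k(x)\ge0$. This holds at $k=n$.

Assume it at $k+1$, and let $y=y_k(x)\ge0$. Then $20-u^+\le e^{-y-\gamma}\le1$. Also $20-u\le20e^{1-y-\gamma}$, by the hypothesis if $y+\gamma\ge1$ and because $u\ge0$ otherwise. Since $m\ge1/2$, we have $\theta\ge mu^+\ge9.5$, and so $1-m\le e^{-9.5}$. Therefore

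$$20-u_k(x)=m(20-u^+)+(1-m)(20-u)\le e^{-y-\gamma}(1+\gamma)\le e^{-y}.$$

Start at $x=\lceil-0.995\,n\rceil$. Then $y_0(x)\to\infty$, so $u_0(x)\to20$ and $\mathbb P(X_n\le-w\Omega)\to0$. The production probability, averaged over events and trajectories, is thus at least $0.9945-o(1)$. Since $L(0.9945)>0.65$, Jensen's inequality shows that the expected cost exceeds $0.65\,n$ for large $\Omega$.

The terminal reward is at most $0.1\,n+20$, so the expected return is below $-n/2$ for large $\Omega$. The untrained policy $\theta=0$ pays no cost and has nonnegative return.
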